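\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}

\title{Optimal one-stage recovery for $\Sigma\Delta$-quantized compressed sensing\\
with every bounded restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arian and Y\i lmaz showed that one-stage recovery from $\sd$-quantized measurements works for structured matrices, provided that the measurements are first mixed by a dense orthogonal matrix. We show that reading them in random order is enough, and that this gives a smaller error. For every $m\times n$ matrix with bounded entries and the restricted isometry property, $r$th-order $\sd$ quantization and the usual one-stage decoder recover all $k$-sparse signals with error $O\big((k\log(en/k)/m)^{r-1/2}\big)$, stably and robustly. This is the rate known for Gaussian matrices, with no additional logarithm and no additional condition on $m$. The result applies to unmodified random partial Fourier and Hadamard matrices, and to the full chirp sensing matrix after its rows are reordered. For the greedy quantizer, we prove that no decoder can improve the exponent, the logarithm, or the dependence on the noise.

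\medskip
\noindent Index Terms--compressed sensing, $\sd$ quantization, one-stage reconstruction, bounded orthonormal systems, random permutations
\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a signal $x\in\C^n$ from $m\le n$ measurements $y=\Phi x+\eta$, where $\eta$ is noise. Recovery is accurate when $\sigma_k(x):=\min\{\|x-z\|_1: z\text{ is $k$-sparse}\}$ is small and $\Phi/\sqrt m$ has the restricted isometry property (RIP). Here the RIP constant $\delta_{2k}$ of a matrix $\Psi$ is the least number such that $\big|\|\Psi z\|_2^2-\|z\|_2^2\big|\le\delta_{2k}\|z\|_2^2$ for all $2k$-sparse $z$. A digital decoder sees only a quantized version $q$ of $y$, and one wants the resulting error to decay quickly with $m$.

Throughout, $c,C$ are positive absolute constants that may change from line to line, $\lesssim_r$ hides a factor depending only on $r$, and
\[
\kappa:=k\log(en/k).
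\]

\subsection{Memoryless scalar quantization for CS}
The simplest quantizer rounds each measurement separately. With a fixed alphabet, its worst-case error cannot decay faster than $1/m$, whichever decoder is used; see the survey \cite{bjks}.

\subsection{Noise-shaping quantizers for CS}
Faster decay is obtained by feeding rounding errors back into the quantizer. Let $D$ be the $m\times m$ difference matrix, $(Du)_j=u_j-u_{j-1}$ with $u_0=0$. A \emph{stable $r$th-order $\sd$ scheme} with step size $\delta$ reads $y$ one entry at a time and outputs $q$ with
\begin{equation}\label{stable}
y-q=D^ru,\qquad \|u\|_\infty\le C_r\delta .
\end{equation}
Real and imaginary parts are quantized separately, and inputs are assumed to lie in the range where \eqref{stable} holds. The \emph{greedy} scheme chooses each $q_j$ to minimize $|u_j|$. These quantizers were brought into CS in \cite{glpsy}, with a decoder that first estimates the support of $x$.

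\section{One-stage recovery and structured matrices}

Assume that $\|\eta\|_2\le\epsilon\sqrt m$. Saab, Wang and Y\i lmaz \cite{swy} introduced the one-stage decoder
\begin{equation}\label{decoder}
(\hat x,\hat\nu)\in\arg\min_{(z,\nu)}\|z\|_1\quad\text{s.t.}\quad
\|D^{-r}(\Phi z+\nu-q)\|_2\le C_r\delta\sqrt m,\quad \|\nu\|_2\le\epsilon\sqrt m .
\end{equation}
For sub-Gaussian $\Phi$ and $C\kappa\le\ell\le m$, they bounded its error by a scheme-dependent multiple of
\begin{equation}\label{old}
\delta\Big(\frac m\ell\Big)^{-r+1/2}+\frac{\sigma_k(x)}{\sqrt k}+\sqrt{\frac m\ell}\,\epsilon .
\end{equation}

\subsection{Earlier work on other measurement systems}
Arian and Y\i lmaz \cite{ay} pointed out that such a guarantee was unknown for random partial Fourier matrices and for deterministic matrices. Their main theorem gives \eqref{old} under two conditions. The first, called (P1), is that the first $\ell$ rows of $\Phi$, divided by $\sqrt\ell$, have $\delta_{2k}<1/9$. The second is that one measures with $U\Phi$, where $U$ is the matrix of left singular vectors of $D^r$.

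Each condition has a cost. The matrix $U$ is dense and depends on $m$ and $r$, so one must either change the sensing device or buffer all $m$ measurements at high precision. Property (P1) forces $\ell$ above the RIP threshold of the ensemble. For bounded orthonormal systems, \cite{ay} takes $\ell\asymp k\log^4n$. The RIP theorem of Burstein, Iosevich and Krause \cite{bik1} lowers the threshold to $\kappa\log(2k)$ for Fourier and Hadamard matrices. For random Hadamard rows it cannot be lowered further when $k$ is, say, a fixed power of $n$ \cite{blasiok}.

Three other results are close to ours. Wang \cite{wang} proposed permuting Fourier samples at random before quantization, and obtained the first term of \eqref{old} for $r=1$ with $\ell\asymp k^4\log^3n$. Feng, Krahmer and Saab \cite{fks} treated partial random circulant matrices. Huynh and Saab \cite{hs} treated bounded orthogonal and circulant ensembles with $\ell\asymp k\log^4n$, using random row signs and a different decoder. They also obtained exponential decay with distributed noise shaping, a quantizer that is not considered here.

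\section{Recovery from measurements in random order}

Our main result replaces $U$ by a permutation and lets $\ell$ go down to the Gaussian value, even if no $\ell$ rows of $\Phi$ satisfy the RIP.

\begin{Theor}\label{main}
Let $m\le n$, $1\le k\le n/2$, $K\ge1$ and $r\ge1$. Let $\Phi\in\C^{m\times n}$ be any matrix such that $|\Phi_{ij}|\le K$ and $\Phi/\sqrt m$ has $\delta_{2k}<1/9$. Let $\Pi$ be a uniformly random $m\times m$ permutation matrix. With probability at least $1-n^{-10}$, the following holds for all $x\in\C^n$, all $\epsilon\ge0$, all $\eta$ with $\|\eta\|_2\le\epsilon\sqrt m$, and all stable $r$th-order schemes.

If $q$ is the quantization of $\Pi\Phi x+\eta$, and $\hat x$ solves \eqref{decoder} for the matrix $\Pi\Phi$, then
\begin{equation}\label{new}
\|x-\hat x\|_2\le (Cr)^rC_r\,\delta\Big(\frac m\ell\Big)^{-r+1/2}+C\frac{\sigma_k(x)}{\sqrt k}+C\sqrt{\frac m\ell}\,\epsilon
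\end{equation}
for every real $\ell$ with $\min\{m,K^2\kappa\}\le\ell\le m$.
\end{Theor}

The decoder does not use $\ell$. Taking $m/\ell$ as close as possible to $(\delta/\epsilon)^{1/r}$ bounds the error by a scheme-dependent multiple of
\begin{equation}\label{opt}
\delta\Big(\frac{K^2k\log(en/k)}{m}\Big)^{r-1/2}+\frac{\sigma_k(x)}{\sqrt k}+\delta^{\frac1{2r}}\epsilon^{1-\frac1{2r}}+\epsilon .
\end{equation}
Section \ref{sec:lower} shows that the quantization and noise terms are sharp.

\subsection*{Implications for bounded orthonormal systems}
Let $\Phi$ be the random sampling matrix of a bounded orthonormal system with constant $K$. If $m\ge CK^2k\log^4n$, then $\Phi/\sqrt m$ has $\delta_{2k}<1/9$ with probability at least $1-n^{-\log^3n}$ \cite[Chapter 12]{fr}. The rows are independent and identically distributed, so $\Pi\Phi$ has the same law as $\Phi$. This settles the question of \cite{ay} for these matrices.

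\begin{cor}\label{bos}
Let $CK^2k\log^4n\le m\le n$. With probability at least $1-n^{-10}-n^{-\log^3n}$, the conclusion of Theorem \ref{main} holds for $\Phi$ itself, with its rows in the order in which they were drawn.
\end{cor}

The factor $\log^4n$ is needed only for the RIP and does not appear in the error. Any sharper RIP theorem can be used in its place. No buffer is needed, and further measurements can be appended without changing the earlier quantized values.

\begin{rk}
The hypotheses of Theorem \ref{main} hold for the structured families studied in \cite{ay}, but they do not follow from (P1). Some bound on the entries is necessary once $U$ is removed. Indeed, let $m=n$, $k>r$ and $\Phi=\sqrt m\,I$. The vector $x$ with $\Pi\Phi x=\frac\delta3D^re_1$ is $k$-sparse and has norm at least $\delta/(3\sqrt m)$. The greedy scheme with alphabet $\delta\mathbb Z$ quantizes its measurements to $0$.
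\end{rk}

\begin{rk}
There are one-bit schemes with $C_r\delta\le(Cr)^r$ for $\|y\|_\infty\le1/2$ \cite{dgk}. As in \cite{swy}, one can take $r$ to be a small multiple of $\sqrt{m/(K^2\kappa)}$. For $k$-sparse signals without noise, \eqref{new} then gives the error $C\exp(-c\sqrt{m/(K^2\kappa)})$.
\end{rk}

The proof of Theorem \ref{main} has two ingredients. The first is standard.

\begin{lem}[{\cite[Theorems 4.25 and 6.13]{fr}}]\label{rip}
If $\Psi$ has $\delta_{2k}<1/9$ and $\|\hat x\|_1\le\|x\|_1$, then
$\|x-\hat x\|_2\le C\|\Psi(x-\hat x)\|_2+C\sigma_k(x)/\sqrt k$.
\end{lem}

The second says that local averages of randomly ordered measurements cannot all be small. A \emph{window} is a vector $w\in[0,1]^{3L}$ with $w_j=1$ for $L<j\le2L$. For an interval $I\subset\{1,\dots,m\}$ of length $3L$, let $w_I\in\R^m$ be the copy of $w$ placed on $I$. For $Y\in\R^m$, put
\[
\Lambda(Y):=\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}\ip{w_I}{Y}^2\Big)^{1/2},
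\]
where $\mathcal I$ ranges over families of disjoint intervals of length $3L$.

Let $1<\beta\le2$, let $\beta'$ be the conjugate exponent, and let $a>0$. Call a real vector $b$ \emph{admissible} if $\|b\|_{\beta'}\le a$. For a real matrix $A$ with $m$ admissible rows, and numbers $e\le B\le\rho$, define
\[
R(h):=\frac{a^2}{\beta-1}\|h\|_\beta^2,\qquad
T:=\{h:\ R(h)\le\rho,\ \|Ah\|_2^2\le m,\ \|Ah\|_\infty^2\le B\}.
\]
The set $T$ is compact and convex, and it contains $0$.

\begin{prop}\label{key}
There is an absolute constant $c>0$ with the following property. Fix a window, and suppose that $L\rho\le cm$. Then, with probability at least $1-4m^3\exp\big(-c\,\frac{m\log B}{LB}\big)$,
\[
\Lambda(\Pi Ah)\ge c\sqrt m\qquad\text{for all $h\in T$ with }\|Ah\|_2^2=m .
\]
\end{prop}

Proposition \ref{key} is proved in Section \ref{sec:key}.

\begin{proof}[Proof of Theorem \ref{main}]
Put $h=x-\hat x$ and $\phi=\|\Phi h\|_2/\sqrt m$. The pair $(x,\eta)$ is feasible in \eqref{decoder}. Hence $\|\hat x\|_1\le\|x\|_1$, and
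\begin{equation}\label{split}
\Pi\Phi h=D^rv+\nu,\qquad\|v\|_2\le2C_r\delta\sqrt m,\qquad\|\nu\|_2\le2\epsilon\sqrt m .
\end{equation}
By Lemma \ref{rip} it suffices to bound $\phi$ by the right side of \eqref{new}, and we may assume $\phi>\sigma_k(x)/\sqrt k$. Then $\|h\|_2\le C\phi$ and $\|h\|_1\le2\sqrt k\|h\|_2+2\sigma_k(x)\le C\sqrt k\,\phi$.

\emph{Reduction to real vectors.} Let $A=[\operatorname{Re}\Phi,\ -\operatorname{Im}\Phi]$. Multiplying $h,v,\nu$ by $-i$ if necessary, we may assume $\|\operatorname{Re}\Phi h\|_2\ge\phi\sqrt{m/2}$. Let $g\in\R^{2n}$ be the positive multiple of $(\operatorname{Re}h,\operatorname{Im}h)$ with $\|Ag\|_2^2=m$. Then $\|g\|_2\le C'$ and $\|g\|_1\le C'\sqrt k$ for an absolute $C'\ge1$.

Take $\beta'=2\log(en/k)$ and $a=K(2n)^{1/\beta'}$, so that the rows of $A$ are admissible. Interpolation gives $\|g\|_\beta\le C'k^{1/2-1/\beta'}$, and $(2n/k)^{2/\beta'}\le e$. Thus $g\in T$ for
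\[
B=eC'^2K^2k,\qquad\rho=2eC'^2K^2\kappa .
\]

\emph{Choice of the window.} For an integer $L\ge r$, let $\varphi$ be the uniform probability vector on $\{0,\dots,\lfloor L/r\rfloor-1\}$, and put $w=\mathbf 1_{[r+1,2L]}*\varphi^{*r}$. Since $\varphi^{*r}$ is supported in $[0,L-r]$, this is a window, supported in $[r+1,3L-r]$. In particular, $(D^T)^rw_I$ is supported in $I$. Placing one difference on each factor $\varphi$ and using Young's inequality, we get
\[
\|w_I\|_2\le\sqrt{2L},\qquad\|(D^T)^rw_I\|_2\le(4r/L)^r\sqrt{2L}.
\]
By \eqref{split} and the Cauchy--Schwarz inequality on each interval,
\begin{equation}\label{upper}
\Lambda(\operatorname{Re}\Pi\Phi h)\le\sqrt{2L}\,\big((4r/L)^r\|v\|_2+\|\nu\|_2\big).
\end{equation}

\emph{Conclusion.} Let $C''$ be a large absolute constant. Apply Proposition \ref{key} to these windows, for all integers $r\le L\le m/(C''K^2\kappa)$. For each of them,
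\[
\frac{m\log B}{LB}\ge cC''\log(en/k)\log(ek)\ge cC''\log(en).
\]
Since $m\le n$, the total failure probability is at most $n^{-10}$. The resulting event does not depend on $x$, $\eta$ or the scheme.

If $m/\ell\ge C''r$, then $\ell\ge K^2\kappa$, and we may take $L=\lfloor m/(C''\ell)\rfloor$. The proposition applied to $g$ gives $\Lambda(\operatorname{Re}\Pi\Phi h)\ge c\phi\sqrt m$. By \eqref{upper},
\[
\phi\le C(4r)^rC_r\delta L^{-r+1/2}+C\sqrt L\,\epsilon ,
\]
which proves \eqref{new}. If $m/\ell<C''r$, then \eqref{split} gives $\phi\le2^{r+1}C_r\delta+2\epsilon$, and \eqref{new} follows again.
\end{proof}

\section{Local averages of permuted measurements}\label{sec:key}

Block sums were used to decode noise-shaped measurements in \cite{hs}. Earlier, Nelson, Price and Wootters \cite{npw} proved the RIP for signed block sums of structured rows, with $O(k\log n\log^2(k\log n))$ blocks. Here only $O(K^2\kappa)$ blocks may be used, but a lower estimate is enough.

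The difficult vectors $h$ are those for which $Ah$ has a few large entries. We encode these entries by the multiscale descent method of Burstein, Iosevich and Krause \cite{bik1,bik2}, and take a weighted union bound over the codes as they do. That union bound costs a logarithm. The new point is that the random order repays it: the neighbours of a large entry are seldom large, so the relevant sums have Poisson-type tails.

\subsection{Two deterministic lemmas}
The function $\frac12\|\cdot\|_\beta^2$ is $(\beta-1)$-strongly convex with respect to $\|\cdot\|_\beta$ \cite{bcl}. Hence, for all $g,h$ and every admissible $b$,
\begin{equation}\label{convex}
R(h)\ge R(g)+\ip{\nabla R(g)}{h-g}+\ip{b}{h-g}^2 .
\end{equation}

The first lemma is a regret bound of the kind used in online regression. Deriving tail estimates from such bounds is an idea of Rakhlin and Sridharan \cite{rs}.

\begin{lem}\label{regret}
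Let $\alpha>0$ and $0\le\mu\le\alpha/2$. Let $(b_j,d_j)$ be a finite sequence of admissible vectors and real numbers. There are points $h_j\in T$, each determined by the pairs $(b_i,d_i)$ with $i<j$, such that, with $\pi_j=\ip{b_j}{h_j}$, every $h\in T$ satisfies
\[
\sum_jd_j\ip{b_j}{h}\le\mu\sum_j\ip{b_j}{h}^2+\alpha\rho+\frac1{2\alpha}\sum_jd_j^2+\sum_j\Big(d_j\pi_j-\frac\mu2\pi_j^2\Big).
\]
\end{lem}

\begin{proof}
Let $F_j(h)=\sum_{i\le j}(d_i\ip{b_i}{h}-\mu\ip{b_i}{h}^2)-\alpha R(h)$, and let $h_j$ maximize $F_{j-1}$ on $T$. Take $h\in T$ and put $s=\ip{b_j}{h-h_j}$. First-order optimality and \eqref{convex} give $F_{j-1}(h)\le F_{j-1}(h_j)-\alpha s^2$. Since $(\pi_j+s)^2\ge\pi_j^2/2-s^2$,
\[
F_j(h)-\max_TF_{j-1}\le d_j\pi_j-\frac\mu2\pi_j^2+d_js-\frac\alpha2s^2\le d_j\pi_j-\frac\mu2\pi_j^2+\frac{d_j^2}{2\alpha}.
\]
Maximize over $h$, sum over $j$, and use $\max_TF_0=0$.
\end{proof}

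The second lemma is the descent argument of \cite{bik1,bik2}, with $R$ in place of relative entropy.

\begin{lem}\label{descent}
Fix finitely many admissible vectors $(b_j)_{j\in\mathcal C}$ and thresholds $t_p>0$, $p_0\le p\le p_1$. To each $h\in T$ one can assign finite multisets $H_p$ of elements of $\mathcal C\times\{\pm1\}$, and vectors $g_p$ determined by $(H_p,\dots,H_{p_1})$ alone, such that
\[
\sum_p|H_p|\,t_p^2\le16\rho,\qquad\max_{j\in\mathcal C}|\ip{b_j}{h-g_p}|\le t_p/4\quad\text{for every }p .
\]
\end{lem}

\begin{proof}
Let $R^*(\theta)=\max_g(\ip\theta g-R(g))$, with maximizer $g(\theta)$. By \eqref{convex},
\[
R^*(\theta+sb_j)\le R^*(\theta)+s\ip{b_j}{g(\theta)}+s^2/4 .
\]
Start at $\theta=0$ and treat $p=p_1,p_1-1,\dots,p_0$ in turn. While some $(j,\sigma)\in\mathcal C\times\{\pm1\}$ satisfies $\sigma\ip{b_j}{h-g(\theta)}>t_p/4$, add $\sigma t_pb_j/2$ to $\theta$ and add $(j,\sigma)$ to $H_p$. When there is none, put $g_p=g(\theta)$.

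The potential $R(h)-\ip\theta h+R^*(\theta)$ is nonnegative and starts at $R(h)\le\rho$. Each update at stage $p$ lowers it by at least $t_p^2/8-t_p^2/16=t_p^2/16$. This proves termination and the stated bound.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
Put $c_0=4^{-40}/40$ and $\gamma=c_0/400$; constants are not optimized. By hypothesis, $L\le LB\le L\rho\le cm$, and $c$ is taken small in terms of $\gamma$.

\medskip\noindent\textbf{Step 1. Pairing the rows.}
Let $M=3L\lfloor m/(6L)\rfloor$, and fix shifts $s,s'\in\{1,\dots,M\}$. For $1\le t\le M$, pair the position $(s+t)\bmod M$ with the position $M+((s'+t)\bmod M)$, taking residues in $\{1,\dots,M\}$. Call such a pair of positions a \emph{slot}. Group the slots into blocks of $3L$ consecutive values of $t$, and call the middle $L$ slots of each block \emph{core} slots.

At most two blocks wrap around. Delete exactly two blocks, including these. The number $N$ of remaining blocks satisfies
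\[
m/7\le NL\le m/6 .
\]
Block $i$ consists of two intervals $I_i,I_i'$, and these $2N$ intervals are disjoint.

The permutation puts an unordered pair of row indices in each remaining slot. Condition on the set $\mathcal C$ of pairs in core slots and the set $\mathcal C'$ of pairs in the other slots. We call their elements \emph{labels}. For a label $j$, let $b_j$ be half the difference of its two rows of $A$, smaller index first. Write $y_j=y_j(h)=\ip{b_j}{h}$. Each $b_j$ is admissible, and for $h\in T$,
\begin{equation}\label{energy}
y_j^2\le B,\qquad\sum_{j\in\mathcal C\cup\mathcal C'}y_j^2\le m .
\end{equation}
Under the conditioning, $\mathcal C$ and $\mathcal C'$ are arranged uniformly and independently in their slots. The orientations of the pairs are independent uniform signs $\xi_j$, independent of the arrangement. If $\omega_j$ is the window weight of the slot holding $j$, then
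\[
X_i(h):=\tfrac12\ip{w_{I_i}-w_{I_i'}}{\Pi Ah}=\sum_{j\text{ in block }i}\omega_j\xi_jy_j,\qquad\|X(h)\|_2\le\Lambda(\Pi Ah).
\]
Steps 3 to 5 show that, outside an event of conditional probability at most $4m\exp(-c\frac{m\log B}{LB})$,
\begin{equation}\label{claim}
h\in T,\quad\sum_{j\in\mathcal C}y_j^2\ge m/20\quad\Longrightarrow\quad\|X(h)\|_2\ge c\sqrt m .
\end{equation}

\medskip\noindent\textbf{Step 2. Why \eqref{claim} suffices.}
By a union bound, assume \eqref{claim} for all $M^2$ pairs of shifts. Let $h\in T$ and $Y=\Pi Ah$, with $\|Y\|_2^2=m$. Let $Y^{(1)}$ and $Y^{(2)}$ be the sums of the first $M$ and of the next $M$ entries of $Y$.

Suppose that $|Y^{(1)}+Y^{(2)}|>m/2$. Sum $\ip{w_I}{Y}$ over all intervals $I\subset\{1,\dots,2M\}$ of length $3L$. All but $6L$ of these positions receive the full weight $\|w\|_1$, so the sum has modulus at least $\|w\|_1(m/2-6L\sqrt B)\ge Lm/4$. The intervals split into $3L$ families, each of at most $m/(3L)$ disjoint intervals. The modulus is therefore at most $\sqrt{3Lm}\,\Lambda(Y)$, and $\Lambda(Y)\ge\sqrt m/7$.

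Suppose instead that $|Y^{(1)}+Y^{(2)}|\le m/2$. Then $2Y^{(1)}Y^{(2)}/M\le m^2/(8M)\le m/3$. For uniform shifts, the two positions of a slot are independent and uniform in their halves. The deleted core slots contribute at most $2LB$. So the average of $\sum_{j\in\mathcal C}y_j^2$ over the shifts is at least
\[
\frac1{12}\Big(\sum_{t\le2M}Y_t^2-\frac{2Y^{(1)}Y^{(2)}}M\Big)-2LB\ge\frac1{12}\Big(\frac{2m}3-6LB\Big)-2LB\ge\frac m{20}.
\]
Thus \eqref{claim} applies for some pair of shifts.

\medskip\noindent\textbf{Step 3. Flat vectors.}
Call $h\in T$ \emph{flat} if $\sum_{j\in\mathcal C}\min\{y_j^2,L\}\ge c_0m$. For $y\in\R^{\mathcal C}$, let $y^{[i]}$ be its restriction to the core of block $i$, and put
\[
G(y)=\Big(\sum_{i\le N}\min\{\|y^{[i]}\|_2^2,L\}\Big)^{1/2}.
\]
This function is $1$-Lipschitz. We first bound it from below, using the random arrangement.

Fix a flat $h$. Put $f_j=\min\{y_j^2/L,1\}$ and $F=\sum_{j\in\mathcal C}f_j\ge c_0m/L$. Let $Z_i$ be the minimum of $1$ and the sum of the $f_j$ over the core of block $i$, so that $G^2=L\sum_iZ_i$. A uniformly permuted vector is negatively associated \cite{jp}. In particular, for nonnegative nonincreasing functions of disjoint sets of coordinates, the mean of the product is at most the product of the means. Since $1-Z_i\le\prod(1-f_j)$, with the product over the same core,
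\[
\E Z_i\ge1-\Big(1-\frac F{NL}\Big)^L\ge(1-e^{-1})\min\{1,F/N\}.
\]
Using negative association again, and $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$,
\[
\E e^{-\sum_iZ_i}\le\exp\big(-(1-e^{-1})^2\min\{N,F\}\big)\le e^{-c_0m/(3L)}.
\]
Hence $G^2\ge c_0m/4$ except with probability $e^{-c_0m/(12L)}$.

Apply Lemma \ref{regret} with independent standard Gaussian $d_j$, $\mu=0$ and $\alpha=\sqrt{m/\rho}$. It gives $\E\sup_{h\in T}\sum_{j\in\mathcal C}d_jy_j\le2\sqrt{m\rho}$. By Sudakov's inequality \cite[Theorem 3.18]{lt}, a maximal $\frac14\sqrt{c_0m}$-separated subset of $\{(y_j(h))_{j\in\mathcal C}:h\text{ flat}\}$ has at most $e^{C\rho}$ points. Take a union bound over this subset and use the Lipschitz property. Except with probability $e^{-c_0m/(24L)}$, all flat $h$ satisfy $G^2\ge c_0m/16$.

Fix such an arrangement. Khintchine's inequality gives, for every flat $h$,
\begin{equation}\label{mean}
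\sum_i\E_\xi|X_i(h)|\ge\frac1{\sqrt2}\sum_i\|y^{[i]}\|_2\ge\frac{G^2}{\sqrt{2L}}\ge\frac{c_0m}{23\sqrt L}.
\end{equation}
Let $V=\sup_T\sum_i(\E_\xi|X_i|-|X_i|)$, $W=\sup_T\sum_iX_i$ and $\mu=\gamma/\sqrt L$. The processes $X_i$ are independent and symmetric. Symmetrization and the one-sided contraction inequality \cite[(4.20)]{lt} therefore give $\E e^{\mu V/2}\le\E e^{\mu W}$.

Lemma \ref{regret} with $d_j=\omega_j\xi_j$ and $\alpha=1/\mu$ gives
\[
W\le3\gamma m/\sqrt L+Q,\qquad Q=\sum_j\big(d_j\pi_j-\tfrac\mu2\pi_j^2\big).
\]
Successive conditioning and $\cosh t\le e^{t^2/2}$ show that $\E e^{\mu Q}\le1$. Thus $\E e^{\mu V/2}\le e^{3\gamma^2m/L}$, and $V\le8\gamma m/\sqrt L$ except with probability $e^{-\gamma^2m/L}$. With \eqref{mean} and $N\le m/L$, we get for all flat $h$
\[
\|X(h)\|_2\ge N^{-1/2}\sum_i|X_i(h)|\ge c_0\sqrt m/50 .
\]

\medskip\noindent\textbf{Step 4. Spiky vectors: two tail bounds.}
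Put $t_p=2^p\sqrt L$. Call $h$ \emph{spiky} if it satisfies the hypothesis of \eqref{claim} but is not flat. Its labels $j\in\mathcal C$ with $|y_j|<t_{40}$ contribute at most $4^{40}c_0m=m/40$ to $\sum y_j^2$. Those with $|y_j|\ge t_{40}$ therefore contribute at least $m/40$.

We may assume that a spiky vector exists. Let $p_1\ge40$ be the largest integer with $t_{p_1}^2\le B$. From now on $40\le p\le p_1$. Apply Lemma \ref{descent} to a spiky $h$, and set
\[
S_p=\{j\in\mathcal C:|\ip{b_j}{g_p}|\ge3t_p/4\}.
\]
Within $\mathcal C$ we have $\{|y_j|\ge t_p\}\subset S_p\subset\{|y_j|\ge t_p/2\}$. So the sets $S_p$ decrease with $p$, and by \eqref{energy},
\begin{equation}\label{sizes}
t_p^2|S_p|\le4m,\qquad|S_p|\le28\cdot4^{-p}N,\qquad\sum_pt_p^2|S_p|\ge m/160 .
\end{equation}
The last bound holds because every $|y_j|\ge t_{40}$ lies in some $[t_p,2t_p)$.

The \emph{level} of $j\in S_{40}$ is the largest $p$ with $j\in S_p$. For that $p$, put $\tau_j=t_p\operatorname{sign}\ip{b_j}{g_p}$. Then $\tau_jy_j\ge\tau_j^2/2$.

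A \emph{$p$-record} is a tuple $(H_p,\dots,H_{p_1})$ arising from some spiky $h$. It determines $S_p$, and the levels and numbers $\tau_j$ on $S_p$. The collection of records does not depend on the arrangement or the signs.

Given a record, reveal the arrangement as follows. Visit the labels of $S_p$ by decreasing level, in a fixed order within each level. Skip a label if it has already been revealed. Otherwise call it a \emph{leader}, reveal its slot and sign, and then reveal the label and sign in each other slot of its block, from left to right. Call each of these $3L-1$ revelations a \emph{draw}.

Leaders lie in distinct blocks, and by \eqref{sizes} at most $N/2$ blocks are opened. Given the past, the label of a draw is thus uniform over at least $NL/2\ge m/14$ unrevealed labels of $\mathcal C$ or of $\mathcal C'$, according to the slot. Its sign is uniform and independent of the label.

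If $j$ is drawn in the block of the leader $l$, put $d_j=-\tau_l\xi_l\omega_j\xi_j$. Apply Lemma \ref{regret} to the draws in order, with $\mu=\gamma$ and $\alpha=6L$. Define
\begin{align*}
n_p&=\text{the number of labels in $S_p$ that are not leaders},\\
Q_p&=\text{the sum of $d_j\pi_j-\tfrac\gamma2\pi_j^2$ over the draws whose leader has level $p$}.
\end{align*}
Since $h_j$ uses only earlier draws, both quantities depend on $h$ only through its $p$-record. We claim that, for a fixed $p$-record and any $\lambda>0$, each of the following fails with probability at most $e^{-\lambda}$:
\begin{align}
t_p^2n_p&\le\frac{t_p^2\lambda}p+224\Big(\frac e4\Big)^pm,\label{coll}\\
Q_p&\le\frac{t_p^2\lambda}{\gamma p}+84p\Big(\frac{\sqrt e}4\Big)^p\gamma m.\label{cross}
\end{align}
The factors $1/p$ are the gain from the random order.

For \eqref{coll}, note that each non-leader in $S_p$ is drawn in the block of a leader in $S_p$. There are at most $L|S_p|$ core draws in these blocks. Each lies in $S_p$ with conditional probability at most $2|S_p|/(NL)$. Hence $\E e^{pn_p}\le\exp(2e^p|S_p|^2/N)$. Markov's inequality and \eqref{sizes} give \eqref{coll}.

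For \eqref{cross}, consider a draw whose leader has level $p$, and condition on the past. The point $h_j$ is then fixed and lies in $T$, so $\E\pi_j^2\le14$ by \eqref{energy}. Also $|d_j|\le t_p$ and $\E d_j\pi_j=0$. The variable $\psi=\min\{d_j\pi_j,\,t_p^2/(2\gamma)\}$ therefore satisfies
\[
d_j\pi_j-\tfrac\gamma2\pi_j^2\le\psi,\qquad\E\psi\le0,\qquad\E\psi^2\le14t_p^2 .
\]
Let $\theta=\gamma p/t_p^2$, so that $\theta\psi\le p/2$. Since $e^z\le1+z+\frac12e^{p/2}z^2$ for $z\le p/2$, we obtain
\[
\E e^{\theta\psi}\le\exp(7\theta\gamma pe^{p/2}).
\]
There are at most $3L|S_p|\le12\cdot4^{-p}m$ such draws. Successive conditioning and Markov's inequality give \eqref{cross}.

\medskip\noindent\textbf{Step 5. Spiky vectors: the union bound.}
Put $z_p=\gamma^28^{-p}/L$ and $\lambda_*=\gamma^2\frac{m\log B}{LB}$. For each $p$-record, use \eqref{coll} and \eqref{cross} with $\lambda$ equal to
\[
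\lambda_p=\sum_{p'\ge p}|H_{p'}|\log(1/z_{p'})+3mz_p+\lambda_* .
\]
The set $\mathcal C\times\{\pm1\}$ has at most $m$ elements, so $\sum_Hz^{|H|}\le(1-z)^{-m}$, where $H$ runs over all its multisets. Also $\prod_{p'\ge p}(1-z_{p'})^{-m}\le e^{3mz_p}$. The sum of $e^{-\lambda_p}$ over all $p$-records is therefore at most $e^{-\lambda_*}$. Except with probability $2p_1e^{-\lambda_*}\le2me^{-\lambda_*}$, both bounds hold for all $p$ and all records. Assume that they do, and let $h$ be spiky.

We have
\[
\sum_{p\le p'}\frac{t_p^2}p\le\frac{2t_{p'}^2}{p'},\qquad
\log\frac1{z_p}\le p\log\frac{8L}{\gamma^2},\qquad
\log B\le\log L+(p_1+1)\log4\le3Lp_1 .
\]
Together with Lemma \ref{descent} and $L\rho\le cm$, these give
\begin{equation}\label{budget}
\sum_p\frac{t_p^2\lambda_p}p\le32\rho\log\frac{8L}{\gamma^2}+\gamma^2m+6\gamma^2m\le8\gamma^2m .
\end{equation}
Moreover, $\sum_{p\ge40}224(e/4)^p<1/640$ and $\sum_{p\ge40}84p(\sqrt e/4)^p<1$. Summing \eqref{coll} and \eqref{cross} over $p$ and using \eqref{budget}, we get
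\[
\sum_pt_p^2n_p\le m/320,\qquad\sum_pQ_p\le9\gamma m .
\]
Let $E=\sum_l\tau_l^2$, where $l$ runs over all leaders. By \eqref{sizes},
\[
E\ge\frac34\sum_pt_p^2(|S_p|-n_p)\ge m/500 .
\]
The draws satisfy $\sum_jd_j^2\le3LE$. Let $i(l)$ be the block of the leader $l$, and recall that $\omega_l=1$. By the Cauchy--Schwarz inequality and Lemma \ref{regret},
\begin{align*}
\sqrt E\,\|X(h)\|_2&\ge\sum_l\tau_l\xi_lX_{i(l)}(h)=\sum_l\tau_ly_l-\sum_{\text{draws }j}d_jy_j\\
&\ge\frac E2-\Big(\gamma m+6L\rho+\frac E4+9\gamma m\Big)\ge\frac E8 .
\end{align*}
Hence $\|X(h)\|_2\ge c\sqrt m$. Adding the failure probabilities from Steps 3 and 5 proves \eqref{claim}, and with it Proposition \ref{key}.\qed

\section{Deterministic matrices}

Let $m$ be an odd prime. The chirp sensing matrix \cite{chirp} has the $m^2$ columns
\[
\big(e^{2\pi i(sj^2+tj)/m}\big)_{j=0}^{m-1},\qquad 0\le s,t<m .
\]
Arian and Y\i lmaz observed that it fails (P1) for $\ell=m^{1-\varepsilon}$ and large $m$. They kept $m\lfloor\sqrt m\rfloor$ of its columns, multiplied by $U$, and obtained the rate $(k\log m/\sqrt m)^{r-1/2}$ for $k\le\sqrt m/\log m$ \cite[Section IV]{ay}. Theorem \ref{main} keeps all the columns and doubles the exponent of $m$.

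\begin{cor}
Fix $r$ and $1\le k\le\sqrt m/18$. For all but a fraction $m^{-20}$ of the orderings of the rows of the full chirp sensing matrix, every $k$-sparse $x$ is recovered by \eqref{decoder} from noise-free quantized measurements with
\[
\|x-\hat x\|_2\le(Cr)^rC_r\,\delta\Big(\frac{k\log m}m\Big)^{r-1/2}.
\]
\end{cor}

\begin{proof}
Inner products of distinct columns vanish or are Gauss sums of modulus $\sqrt m$. Thus $\Phi/\sqrt m$ has $\delta_{2k}\le(2k-1)/\sqrt m<1/9$. Apply Theorem \ref{main} with $K=1$, $n=m^2$ and $\kappa\le3k\log m$.
\end{proof}

One ordering serves all signals, but we do not exhibit an explicit one.

\section{Optimality of the error bound}\label{sec:lower}

The next theorem shows that, for fixed $r$ and $K$, the quantization and noise terms in \eqref{new} and \eqref{opt} cannot be improved. It concerns the worst-case error of the greedy scheme, and does not exclude better rates for other quantizers.

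\begin{Theor}\label{lower}
Let $6\le k\le n/100$ and $m\ge\kappa$, and let $\Phi\in\C^{m\times n}$ satisfy $|\Phi_{ij}|\le K$. Fix $r\ge1$, $\delta>0$ and $\epsilon\ge0$, and use the greedy $r$th-order scheme with alphabet $\delta\mathbb Z$. With probability at least $0.9$ over $\Pi$, every decoder makes an error of at least
\[
\frac{c(r)}K\,\min_{\kappa\le\ell\le m}\Big(\delta\Big(\frac m\ell\Big)^{-r+1/2}+\sqrt{\frac m\ell}\,\epsilon\Big)
\]
on the quantization of $\Pi\Phi x+\eta$, for some real $k$-sparse $x$ and some $\eta$ with $\|\eta\|_2\le\epsilon\sqrt m$. Here $c(r)>0$ depends only on $r$.
\end{Theor}

We use two classical facts.
\begin{itemize}
\item[(a)] For integers $s<n'$, there are at least $(n'/(4s))^{s/2}$ subsets of $\{1,\dots,n'\}$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements \cite[Lemma 10.12]{fr}.
\item[(b)] For integers $d,J\ge1$, the image of the unit ball of $L_2[0,m]$ under $d$-fold integration from $0$ is covered by $2^{J-1}$ balls in the supremum norm of radius $C(d)\,m^{d-1/2}J^{-d}$. This is the Birman--Solomjak theorem \cite{bs}, rescaled.
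\end{itemize}

\begin{proof}[Proof of Theorem \ref{lower}]
By scaling, assume $K=1$. If $\|D^{-r}y\|_\infty<\delta/2$, induction on the index shows that both $y$ and $-y$ are quantized to $0$. When $y=\Pi\Phi x+\eta$, any decoder then errs by at least $\|x\|_2$ on $x$ or on $-x$.

If $\epsilon\ge\delta$, take $x=\epsilon e_1$ and $\eta=-\Pi\Phi x$; the minimum in the theorem is at most $2\epsilon$. Otherwise put
\[
t=\min\{(\delta/\epsilon)^{1/r},\,m/\kappa\}\ge1 .
\]
The minimum is now at most $2\delta t^{-r+1/2}$, so it suffices to find such a pair $(x,\eta)$ with $\|x\|_2\gtrsim_r\delta t^{-r+1/2}$. Let $L$ be the power of two with $t/2<L\le t$.

\emph{A family of signals.} Take $n'=\lfloor n/3\rfloor$ disjoint triples of coordinates. On the $i$th triple choose a real unit vector $f_i$ such that the entries of $\Phi f_i$ sum to zero; this imposes two real linear conditions. Let $\zeta_i$ be independent uniform signs and let $s=\lfloor k/6\rfloor$. Let $\mathcal X$ consist of the unit vectors $s^{-1/2}\sum_{i\in S}\zeta_if_i$, with $S$ as in (a). Differences of distinct elements are $k$-sparse and have norm at least $1$. Also
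\[
|\mathcal X|\ge(3n/(8k))^{s/2}\ge\max\{6,e^{\kappa/48}\}.
\]

\emph{A decomposition.} We show that each $x\in\mathcal X$ satisfies
\begin{equation}\label{decomp}
\Pi\Phi x=D^rv_x+\eta_x,\qquad\|v_x\|_\infty\lesssim_rL^{r-1/2},\qquad\E\|\eta_x\|_2^2\lesssim_rm/L .
\end{equation}
The vector $\Phi f_i$ has mean zero and entries bounded by $\sqrt3$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the sum of $\Pi\Phi f_i$ over an interval $I$ has $L_8$ norm at most $C\sqrt{|I|}$. By the inequalities of Khintchine and Minkowski, the same holds for $\Pi\Phi x$.

Pad $\Pi\Phi x$ with zeros to $\lceil m/L\rceil$ blocks of length $L$, and expand each block in the orthonormal Haar basis. Every coefficient has eighth moment at most $C$. Keep a wavelet term with support of length $2^{-j}L$ if its coefficient has modulus at most $2^{j/4}$. Discard all other terms, including the block means.

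The partial sums of such a wavelet vanish outside its support and are bounded by $\sqrt{2^{-j}L}$. So on the first $m$ coordinates the kept part equals $Dv$, with
\[
\|v\|_\infty\le\sum_{j\ge0}2^{-j/4}\sqrt L\le C\sqrt L .
\]
The discarded part has expected squared norm at most $C\frac mL\big(1+\sum_{j\ge0}2^j2^{-3j/2}\big)\le Cm/L$.

Next let $P=\frac1L\sum_{i=0}^{L-1}(I-D)^i$ be the moving average. Since $I-D$ is the shift, $I-P=D\Gamma$ for a polynomial $\Gamma$ in $D$. As operators on $\ell_\infty$, we have $\|P\|\le1$, $\|\Gamma\|\le L$ and $\|PD\|\le2/L$. Now
\[
Dv=D^r\Gamma^{r-1}v+\sum_{i=0}^{r-2}(I-P)^iPDv .
\]
The last sum has entries $\lesssim_rL^{-1/2}$, and we add it to the discarded part. This proves \eqref{decomp} with $v_x=\Gamma^{r-1}v$.

By Markov's inequality, with probability at least $0.9$ over $\Pi$, the mean of $\|\eta_x\|_2^2$ over the signs and over $\mathcal X$ is $\lesssim_rm/L$. For such $\Pi$, fix signs for which at least half of the $x\in\mathcal X$ have $\|\eta_x\|_2\lesssim_r\sqrt{m/t}$. Call these vectors \emph{good}.

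\textbf{Case 1.} Suppose that $t=(\delta/\epsilon)^{1/r}$. Take a good $x$ and multiply the pair $(x,-\eta_x)$ by $c(r)\delta t^{-r+1/2}$, with $c(r)$ small. The noise then has norm at most $\delta t^{-r}\sqrt m=\epsilon\sqrt m$. By \eqref{decomp}, the noisy measurements satisfy $\|D^{-r}y\|_\infty<\delta/2$, as required.

\textbf{Case 2.} Suppose that $t=m/\kappa$. Identify a vector $\eta$ with the step function equal to $\eta_i$ on $(i-1,i]$. Its $d$-fold integral at an integer $j$ is
\[
\sum_{i\le j}\frac{(j-i+1)^d-(j-i)^d}{d!}\,\eta_i .
\]
For $1\le d\le r$, these kernels form a basis of the polynomials in $j-i$ of degree less than $r$. Hence $(D^{-r}\eta)_j=\sum_{i\le j}\binom{j-i+r-1}{r-1}\eta_i$ is a linear combination of the $r$ integrals, with coefficients depending only on $r$.

Apply (b) to real and imaginary parts with $J=\lceil\kappa/(192r)\rceil$. The vectors $D^{-r}\eta_x$ with $x$ good are covered by $2^{2r(J-1)}\le2^{\kappa/96}<|\mathcal X|/2$ balls in $\ell_\infty$, of radius
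\[
\lesssim_r\sqrt{m/t}\,\sum_{d=1}^rm^{d-1/2}J^{-d}\lesssim_rt^{r-1/2}.
\]
Two distinct good vectors $x,x'$ share a ball. By \eqref{decomp}, $\|D^{-r}\Pi\Phi(x-x')\|_\infty\lesssim_rt^{r-1/2}$. The signal $c(r)\delta t^{-r+1/2}(x-x')$, with no noise, has the required properties.
\end{proof}

\section{Conclusion}

One-stage recovery from $\sd$-quantized measurements requires neither a dense mixing matrix nor the RIP of a submatrix. Every bounded RIP matrix, read in random order, attains the Gaussian error bound, and for the greedy quantizer this bound is optimal among all decoders up to factors depending on $r$ and $K$. Finding an explicit good ordering of the chirp matrix, and determining the sharp dependence on $K$, are left open.

\end{document}
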